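\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cmp}[3]{\langle #1,\,#2;\,#3\rangle}

\begin{document}

\title{A Short Proof for Piotr\'ow's\\ Small-Constant-Periodic Merging Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A $p$-periodic merging network combines two sorted sequences by repeating the
same $p$ stages of comparators. For $k\ge p\ge 4$, Piotr\'ow constructed such a
network on $N=(2^k-2)\lceil\frac{k-2}{p-2}\rceil$ registers and proved that it
merges two sequences, placed in the odd and the even registers, within
$\frac{2p}{p-2}\log N+p\frac{p-8}{p-2}$ steps. We give a short, self-contained
proof of this theorem for the same networks and the same number of passes. On a
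0-1 input made of two sorted sequences, the computation is described by one
integer for each pair of mirrored columns of registers. On these integers the
network performs a pipelined bubble sort, in which the carried value is
repeatedly folded into an interval of half the length. The argument also covers
Piotr\'ow's earlier networks of period $3$.
\end{abstract}

\section{Introduction}

Sorting and merging by a fixed pattern of comparisons are classical problems of
parallel computation. Batcher \cite{b} showed how to merge $N$ items in this way
in time $O(\log N)$ and how to sort them in time $O(\log^2N)$. Ajtai, Koml\'os
and Szemer\'edi \cite{aks} brought the sorting time down to $O(\log N)$.
Background can be found in Knuth \cite{k}. All logarithms below are binary.

In a comparator network the items are kept in registers $1,\ldots,N$. A
\emph{comparator} $[i:j]$ leaves the smaller of its two items in register $i$
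and the larger in register $j$. A \emph{stage} is a set of comparators no two of
which share a register, and it takes one \emph{step} to execute. A network is a
sequence of stages. It is \emph{$p$-periodic} if it repeats one block of $p$
stages, and each repetition is called a \emph{pass}. For constant $p$, every
register then needs only a bounded number of links.

Periodic sorters with period $\log N$ are due to Dowd, Perl, Rudolph and Saks
\cite{dpsr}, Canfield and Williamson \cite{cw}, and Bender and Williamson
\cite{bw}. Kuty{\l}owski, Lory\'s, Oesterdiekhoff and Wanka \cite{klow} sorted in
polylogarithmic time with a constant period. For merging, Kuty{\l}owski, Lory\'s
and Oesterdiekhoff \cite{klo} reached time $12\log N$ with period $3$ and
$5.67\log N$ with period $4$. Starting from the sorter of \cite{cw}, Piotr\'ow
lowered the coefficient of $\log N$ to $\frac{2p}{p-2}$, first for $p=3$
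\cite{p3} and then for every $p\ge4$ \cite{p}.

The only earlier analysis of Piotr\'ow's networks that we know is his own. It
arranges the registers in a matrix and counts the ones in each column. It first
treats \emph{balanced} inputs, in which all pairs of mirrored columns have the
same total. For these it prescribes an interval for every position at every step
and checks the transitions case by case. A general input is then enclosed between
two balanced ones, and the remaining misplaced values are followed individually.

We reprove the main theorem of \cite{p} by means of two observations. First, the
totals of mirrored columns always differ by at most one. This is enough to make
a pair of mirrored columns move as a unit, so unbalanced inputs need no separate
treatment. Second, the overlapping runs of the underlying non-periodic network
can be executed one after another, and each of them is then a sweep of bubble
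sort. We therefore bound only the one value that a sweep carries, and the last
phase is ordinary bubble sort.

Several ingredients come from \cite{p3,p}: the networks, the counting in columns,
the folding maps that halve an interval (used there for balanced inputs), and the
view of the periodic network as a pipeline. We prove everything that we need
about them.

Section~\ref{sec2} recalls the networks and states the theorem.
Section~\ref{sec3} contains the proof.

\section{Periodic merging networks}\label{sec2}

Fix integers $k\ge p\ge3$ and put
\[
n=2^{k-1}-1,\qquad m=\Bigl\lceil\frac{k-2}{p-2}\Bigr\rceil,\qquad b=2m,\qquad
N=nb,\qquad D=k-1+m .
\]
For $0\le i<n$ and $1\le a\le b$, register $bi+a$ lies in \emph{row} $i$ and
\emph{column} $a$. For $1\le j\le m$, the mirrored columns $j$ and $b+1-j$ form
\emph{level} $j$. Two different columns $a,a'$ are compared with a shift of
$h\ge0$ rows by the set of comparators
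\[
\cmp{a}{a'}{h}=\{\,[bi+a:b(i+h)+a'] : 0\le i<n-h\,\}.
\]

\begin{definition}[Piotr\'ow \cite{p3,p}]\label{def:net}
The network $P^p_k=S_1,\ldots,S_D$ has the stages
\begin{align*}
S_1&=\cmp{b}{1}{1},\\
S_{j+s}&=\cmp{j}{b+1-j}{2^{k-s-1}-1},
 &&1\le s\le k-1,\quad j=\min\bigl(\lceil\tfrac{s}{p-2}\rceil,m\bigr),\\
S_{(p-1)j+1}&=\cmp{j}{j+1}{0}\cup\cmp{b-j}{b+1-j}{0}, &&1\le j<m.
\end{align*}
In step $t=1,2,\ldots$ the $p$-periodic network $M^p_k$ executes all $S_u$ with
$u\equiv t\pmod p$.
\end{definition}

These are the networks $M^p_k$ of \cite{p} and, for $p=3$, the networks $M_k$ of
\cite{p3}. We have omitted from the start the two boundary registers that are
deleted there. When $p-2$ divides $k-2$, those papers list the last stage
$S_D=\cmp{m}{m+1}{0}$ as the case $j=m$ of the third formula.

We call a stage given by the second formula the \emph{fold at $2^{k-s-1}$}, and a
stage given by the third formula an \emph{exchange}. Write $X_j=S_{(p-1)j+1}$ for
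$0\le j<m$, and $X_m=S_D$. Then $P^p_k$ reads
\[
X_0,\ \text{folds on level }1,\ X_1,\ \text{folds on level }2,\ \ldots,\
X_{m-1},\ \text{folds on level }m.
\]
The successive folds are at $2^{k-2},\ldots,2,1$, and the last of them is $X_m$.
Since $k-2\le(p-2)m$, we have $D\le(p-1)m+1$, which gives the following.

\begin{fact}\label{f:delay}
Level $j$ is used only by the stages from $X_{j-1}$ to $X_j$ inclusive. These are
at most $p$ consecutive stages of $P^p_k$. \qed
\end{fact}

In particular, the stages executed in one step use disjoint levels, so $M^p_k$ is
well defined.

\begin{theorem}[Piotr\'ow \cite{p3,p}]\label{main}
Let $k\ge p\ge3$. If the odd registers and the even registers each hold a sorted
sequence, then after $b-1$ passes of $M^p_k$ all $N$ registers are in sorted
order. The running time satisfies
\[
p(b-1)\le\frac{2p}{p-2}\,k+p\,\frac{p-8}{p-2}.
\]
If $k\ge4$, and so whenever $p\ge4$, it is also at most
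$\frac{2p}{p-2}\log N+p\frac{p-8}{p-2}$.
\end{theorem}

In \cite{p} the two bounds are chained through $k\le\log N$. That inequality
holds for $k>p$ but not for $k=p$, where $N=2^k-2$. We check the second bound
directly in that case.

\section{Proof of Theorem \ref{main}}\label{sec3}

We use the zero-one principle \cite{k}. Comparators commute with every
non-decreasing map of the items to $\{0,1\}$. Such a map keeps the two input
sequences sorted, and an unsorted output stays unsorted under a suitable one. So
we fix a 0-1 input that is sorted on the odd registers and on the even registers.
The argument has three parts.
\begin{enumerate}
\item Subsection~\ref{ss:1} describes the computation by integers
$e_1,\ldots,e_m$, one for each level.
\item Subsection~\ref{ss:2} cuts it into sweeps and shows that the complete
sweeps bring every $e_j$ into $\{0,1\}$.
\item Subsection~\ref{ss:3} shows that the remaining sweeps sort the $e_j$, and
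with them the registers.
\end{enumerate}

\subsection{Reduction to Analysis of Levels}\label{ss:1}

\begin{fact}\label{f:col}
Let columns $a$ and $a'$ be sorted and contain $z$ and $z'$ zeros. After
$\cmp{a}{a'}{h}$ they are sorted and contain $\max(z,z'-h)$ and $\min(z+h,z')$
zeros. Hence $z+z'$ is preserved, and $d=z'-z$ becomes $\min(d,2h-d)$.
\end{fact}
\begin{proof}
Extend both columns by zeros in the rows $i<0$ and by ones in the rows $i\ge n$.
Compare row $i$ of $a$ with row $i+h$ of $a'$ for all integers $i$; the added
comparators exchange nothing. Afterwards row $i$ of $a$ holds a one if and only
if $i\ge z$ and $i+h\ge z'$. Row $i$ of $a'$ holds a one if and only if
$i-h\ge z$ or $i\ge z'$.
\end{proof}

As $b$ is even, all columns are sorted in the input, and by Fact~\ref{f:col} they
stay sorted. Let $z_a$ be the current number of zeros in column $a$. The contents
of level $j$ are determined by the two integers
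\[
\sigma_j=z_j+z_{b+1-j}\qquad\text{and}\qquad e_j=1+z_{b+1-j}-z_j .
\]
At all times $|e_j|\le n+1=2^{k-1}$.

\begin{fact}\label{f:input}
In the input, any two of the sums $\sigma_j$ differ by at most $1$, and
$e_j+e_{j+1}\le2$ for $1\le j<m$.
\end{fact}
\begin{proof}
Two columns $a<a'$ of equal parity interleave within one sorted sequence, so
$z_a-z_{a'}\in\{0,1\}$. Every level has exactly one odd column. The sums of the
levels with odd columns $a<a'$ differ by
\[
(z_a-z_{a'})-(z_{b+1-a'}-z_{b+1-a})\in\{-1,0,1\}.
\]
Moreover, $e_j+e_{j+1}=2-(z_j-z_{b-j})-(z_{j+1}-z_{b+1-j})\le2$.
\end{proof}

\begin{lemma}\label{l:rules}
Apply any sequence of stages $S_u$ to the input. Each stage acts on
$(e_1,\ldots,e_m)$ as follows, leaving the other entries unchanged:
\begin{enumerate}[(i)]
\item $X_0$ replaces $e_1$ by $|e_1|$;
\item a fold at $H$ on level $j$ replaces $e_j$ by $\min(e_j,2H-e_j)$;
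\item an exchange $X_j$, $1\le j<m$, swaps the contents of levels $j$ and $j+1$
if $e_j>e_{j+1}$, and otherwise changes no register. Thus it sorts the pair
$(e_j,e_{j+1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (i) is Fact~\ref{f:col} with $h=1$ and $d=1-e_1$. Part (ii) is
Fact~\ref{f:col} with $h=H-1$ and $d=e_j-1$. These stages preserve all the sums
$\sigma_j$.

For (iii), assume inductively that any two sums differ by at most $1$, as they do
in the input. Put $\alpha=z_{j+1}-z_j$ and $\beta=z_{b+1-j}-z_{b-j}$. By
Fact~\ref{f:col} with $h=0$, the stage $X_j$ swaps columns $j$ and $j+1$ if
$\alpha\ge0$ and leaves them unchanged if $\alpha\le0$. The sign of $\beta$
governs columns $b-j$ and $b+1-j$ in the same way. Now
\[
|\alpha-\beta|=|\sigma_{j+1}-\sigma_j|\le1
\qquad\text{and}\qquad
\alpha+\beta=e_j-e_{j+1}.
\]
By the first relation, the integers $\alpha$ and $\beta$ cannot have strictly
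opposite signs. By the second, both are therefore $\ge0$ if $e_j>e_{j+1}$, and
both are $\le0$ otherwise. This proves (iii). The sums are only permuted, so the
inductive assumption persists.
\end{proof}

\subsection{Analysis of Sweeps}\label{ss:2}

\begin{lemma}\label{l:low}
In the computation of $M^p_k$, every execution of $X_j$, $1\le j\le m$, leaves
$e_j\le1$.
\end{lemma}
\begin{proof}
We use downward induction on $j$. The stage $X_m$ is the fold at $1$, and
$\min(e,2-e)\le1$. Let $j<m$ and let $X_j$ be executed in step $t$. By
Lemma~\ref{l:rules}, only $X_{j-1}$ can increase $e_j$, and only $X_j$ can
increase $e_{j+1}$. Before step $t$, these two stages were last due in steps
$t-p+1$ and $t-p$, respectively.

If $t<p$, neither has been executed yet, so the inequality $e_j+e_{j+1}\le2$ of
Fact~\ref{f:input} still holds. If $t\ge p$, then $X_{j+1}$ is executed in one of
the $p$ steps $t-p+1,\ldots,t$. This is not step $t$, because $X_{j+1}$ shares a
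level with $X_j$. That execution left $e_{j+1}\le1$, and $e_{j+1}$ has not grown
since. In both cases $X_j$ puts $\min(e_j,e_{j+1})\le1$ in position $j$.
\end{proof}

Consider the $(2m-1)p$ steps that make up $b-1$ passes. For an integer $i$, we say
that the execution of $S_u$ in step $(i-1)p+u$ belongs to \emph{sweep} $i$. Thus
sweep $i$ consists of those stages $S_u$ of $P^p_k$ for which
$(1-i)p<u\le(2m-i)p$. Since $X_1=S_p$ and the index of $X_j$ is at most $pj$ for
$j\ge1$, the sweeps are as follows.
\begin{itemize}
\item The sweeps $i\le0$ are suffixes of $P^p_k$, and sweep $0$ contains
$X_2,\ldots,X_m$.
\item The sweeps $1,\ldots,m$ are complete copies of $P^p_k$.
\item For $1\le r<m$, sweep $m+r$ is a prefix of $P^p_k$ that contains
$X_1,\ldots,X_{m-r}$. Later sweeps are empty.
\end{itemize}

Suppose that $S_u$ in sweep $i$ shares a level with $S_v$ in sweep $i'>i$. Then
$u-v<p$ by Fact~\ref{f:delay}, so $(i-1)p+u<(i'-1)p+v$. Hence running the sweeps
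\emph{one after another} keeps the order of the executions on every level. Each
execution then finds and leaves the same contents in its levels as before. In
particular, the output is the same and Lemma~\ref{l:low} remains true. From now
on we use this sequential order.

\begin{lemma}\label{l:sweep}
For $0\le i\le m$, after sweep $i$ the last $i$ entries of $(e_1,\ldots,e_m)$ lie
in $\{0,1\}$.
\end{lemma}
\begin{proof}
There is nothing to prove for $i=0$. In a sweep $i\ge1$, let the \emph{carried
value} $w$ be the entry of the level that the sweep has reached: it is $e_1$
after $X_0$, it is $e_2$ after the exchange $X_1$, and so on. An exchange $X_j$
meets the value $y$ that $X_{j+1}$ left in position $j+1$ during sweep $i-1$, and
$y\le1$ by Lemma~\ref{l:low}. It leaves $\min(w,y)$ in position $j$ and carries
$\max(w,y)$ onward.

We claim that $0\le w\le H$ throughout, where $H$ is the point of the latest fold
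in this sweep, and $H=2^{k-1}$ before the first fold. This holds after $X_0$. The
next fold is always at $H/2$, and it maps $[0,H]$ into $[0,H/2]$. An exchange
preserves the claim because $y\le1\le H$.

The sweep ends with the fold at $1$, so it leaves $e_m\in\{0,1\}$. Also, since
$w\ge0$, the value $\min(w,y)$ left in position $j<m$ lies in $\{0,1\}$ whenever
the previous value $y$ of position $j+1$ does. The lemma follows by induction
on~$i$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}\label{ss:3}

After sweep $m$, all $e_j$ lie in $\{0,1\}$ by Lemma~\ref{l:sweep}. The stage
$X_0$ and all folds fix both $0$ and $1$, so from now on only the exchanges act.
They perform bubble sort. Indeed, suppose that before sweep $m+r$ the $r-1$
largest entries stand in order at the end. Then $X_1,\ldots,X_{m-r}$ move the
largest remaining entry to position $m-r+1$, and any further exchanges of this
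sweep do nothing. After sweep $2m-1$ we thus have
\[
0\le e_1\le e_2\le\dots\le e_m\le1 .
\]
By Lemma~\ref{l:rules}, none of $X_0,\ldots,X_m$ would now change a register: the
exchanges do nothing, while $X_0$ and $X_m$ preserve every $e_j$ and every
$\sigma_j$. Together these stages contain all comparators $[i:i+1]$, $1\le i<N$.
Hence the output is sorted.

It remains to bound the time. From $m\le\frac{(k-2)+(p-3)}{p-2}$ we get
\[
p(b-1)=p(2m-1)\le\frac{p\,(2k+p-8)}{p-2},
\]
which is the first bound. If $k>p$, then $m\ge2$ and $N=(2^k-2)m\ge2^k$, so the
second bound follows. If $k=p\ge4$, then $m=1$ and the time is $p$. This is at
most $\frac{p(2\log N+p-8)}{p-2}$, because $N\ge14$ gives $\log N\ge3$. \qed

\medskip
As an illustration, take $p=4$ and $k=5$, so that $m=2$ and $n=15$. Level $1$ has
the folds at $8$ and $4$, and level $2$ has those at $2$ and $1$. Put ones in
registers $3,5,\ldots,59$ and zeros elsewhere. Then $(e_1,e_2)=(15,-14)$, which
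sweep $0$ does not change. Sweeps $1$, $2$ and $3$ produce $(-14,1)$, $(1,0)$ and
$(0,1)$.

\section{Conclusions}

One argument proves the merging theorems of \cite{p3} and \cite{p} for all
$k\ge p\ge3$, with the networks and the numbers of passes unchanged. It also
explains the number $b-1=m+(m-1)$. Each pass starts one sweep. The first $m$ of
these sweeps bring the $m$ levels into $\{0,1\}$, and the other $m-1$ are the
sweeps of bubble sort on $m$ items. The proof relies on the input consisting of
two sorted sequences, and it gives only an upper bound. It does not address the
two questions raised in \cite{p}, on the worst-case sorting time of $M^p_k$ and
on the best possible merging time for period $p$.

\end{document}
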